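\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\cG}{\mathcal G}
\newcommand{\mm}{\mathbf m}
\DontPrintSemicolon

\title{A Short Proof of Near-Optimal Regret\\ for Repeated Prophet Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
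\maketitle

\begin{abstract}
In the repeated prophet inequality problem, a learner plays $T$ rounds of
optimal stopping on $n$ boxes with unknown independent distributions on
$[0,1]$, and sees only the boxes it opens. \citet{wang2026} proved that a
polynomial-time learner can achieve expected regret
$O(\sqrt T\,[1+\log(nT)]^2)$. We give a short, elementary proof of this
theorem, with the exponent $2$ lowered to $3/2$. After a warm-up, our learner
runs empirical backward induction with one change: the increment contributed
by a box with $m$ samples is multiplied by $1+\theta/m$, where
$\theta\approx\sqrt{T\log(n+1)}$. The analysis charges the exploration of each
box to that box's contribution to the optimal value, and these contributions
sum to at most one. It uses two deterministic lemmas and one Chernoff-type
bound.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a prophet inequality, a decision maker opens $n$ boxes in order and may
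keep the value in just one of them, with no return to a box it has passed.
If the values are independent and nonnegative and their distributions are
known, a stopping rule can earn half of the expected maximum
\citep{krengel1977,samuelcahn1984}, and backward induction finds the best
rule. If the distributions are unknown, that rule has to be learned.

We consider the repeated problem with \emph{prefix feedback}. The game is
played $T$ times with fresh values in $[0,1]$, and in each round the boxes
after the stopping point stay closed. The learner must therefore pass up good
values in order to learn about later boxes. Its regret is its total expected
shortfall relative to the best stopping rule for the true distributions.

Regret $\Omega(\sqrt T)$ is unavoidable already for $n=2$
\citep{gatmiry2024}. Successive upper bounds were $\widetilde O(n^3\sqrt T)$
\citep{gatmiry2024}, $\widetilde O(n\sqrt T)$ \citep{agarwal2024} and
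$\widetilde O(\sqrt{nT})$ \citep{liu2025}. On the other hand,
\citet{jin2024} showed that the number of \emph{complete} value vectors needed
to learn a near-optimal rule does not grow with $n$. This led \citet{liu2025}
to ask whether the regret needs any polynomial factor of $n$.
\citet{wang2026} showed that it does not, by proving the bound
$O(\sqrt T\,[1+\log(nT)]^2)$.

Wang's proof has many parts. It proceeds through accuracy phases, and each
phase builds $O(n\log T)$ exploring policies, mixes them with a baseline, and
aggregates the mixtures. An induction, supported by witness policies and
localized concentration, shows that the aggregate reaches every box nearly as
often as any near-optimal policy does. This suggests a question:
\begin{quote}
\emph{Does one optimistic backward induction per round already give the same
guarantee?}
\end{quote}

We show that it does. We obtain a deterministic polynomial-time algorithm with
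regret $O(\sqrt T\,[1+\log(nT)]^{3/2})$ in the same model. Its analysis needs
no accuracy phases, mixtures, witness policies or coverage invariant, and it
never estimates the probability of reaching a box. The complete proof is in
Sections~\ref{sec:deterministic}--\ref{sec:final}.

\paragraph{The challenge}
\citet{wang2026} avoids box-by-box optimism for a reason. If each box is
granted a small chance of hiding a large value, then a long run of boxes looks
attractive even when none of them is. Wang exhibits this effect on the
deterministic instance
\begin{equation}
\label{eq:example}
  X_i=\frac12-\frac{i}{2n},\qquad i\in[n],
\end{equation}
where the algorithm of \citet{liu2025} has linear regret up to time $T=n$.
An optimistic algorithm thus needs bonuses whose \emph{sum over the boxes}
does not grow with $n$.

\paragraph{Our approach}
We make the bonus multiplicative. Let $v_i$ be the optimal reward from box $i$
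onward. Backward induction writes $v_1$ as the sum of the nonnegative
increments $v_i-v_{i+1}$. We estimate increment $i$ from $m_i$ samples and
inflate the estimate by the factor $1+\theta/m_i$. An individual estimate may
still be too small. Over any interval of boxes, however, the estimates fall
short by only $\widetilde O(1/\theta)$ in total, and this much optimism is
enough. The regret of a round is then at most
\[
  \widetilde O(1/\theta)
  +4\theta\,\E\Bigl[\,\sum_{i\text{ opened}}\frac{v_i-v_{i+1}}{m_i}\Bigr].
\]
Opening box $i$ yields a new sample of it, so its terms $1/m_i$ add up to
$O(\log T)$ over all rounds. The weights $v_i-v_{i+1}$ are the same in every
round and add up to at most one. The total is $\widetilde O(T/\theta+\theta)$,
which is $\widetilde O(\sqrt T)$ for our choice of $\theta$.

\section{Related Work}
\label{sec:related}

\paragraph{Classical prophet inequality}
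The subject goes back to \citet{krengel1977} and \citet{samuelcahn1984}.
Samuel-Cahn's argument splits the accepted value into a threshold and a
surplus above it, a device that is now standard \citep{kleinberg2012}. Our
inequality~\eqref{eq:split} is this decomposition.

\paragraph{Repeated prophet inequality}
Two papers are closest to ours. \citet{jin2024} analyze empirical backward
induction on complete samples. They bound its loss by partial sums of the
errors in the increments, and control those sums by a martingale that runs
backward through the boxes and has small variance because the increments
telescope. Section~\ref{sec:deterministic} extends their deterministic step to
inflated increments. From \citet{wang2026} we take the treatment of unequal,
data-dependent sample sizes: a backward exponential-moment bound with
parameter $\theta/m_i$ at box $i$, followed by a union over nonincreasing,
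dyadically rounded counts. We prove what we need of both arguments directly.
The new ingredients are the multiplicative bonus and the charging argument of
Lemma~\ref{lem:gap}, which together replace Wang's exploration scheme and its
analysis. Recent general frameworks for semi-bandit learning
\citep{hu2026,zhuo2026,harada2026} also cover this problem, with regret
$\widetilde O(\sqrt{nT})$.

\paragraph{Reinforcement learning}
Variance-dependent bonuses are standard in episodic reinforcement learning
\citep{azar2017}. Our bonus is of this kind, since the mean of a
$[0,1]$-valued surplus bounds its variance. \citet{lee2025} use bonuses
inversely proportional to visit counts, with optimism holding only up to an
additive error. \citet{zhang2024} handle adaptive sampling by a union bound
over profiles of dyadic counts.

\section{Problem Setting and Main Guarantee}
\label{sec:model}

Box $i\in[n]$ has an arbitrary unknown distribution $D_i$ on $[0,1]$. Its
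value in round $t\in[T]$ is $X_{t,i}\sim D_i$, and all these values are
independent. The learner knows $n$ and $T$. In each round it opens boxes
$1,2,\ldots$ in turn until it accepts one, and it must accept box $n$ if it
gets there. Writing $S_t$ for the accepted box, it earns $X_{t,S_t}$ and sees
only $X_{t,1},\ldots,X_{t,S_t}$.

Let $X_1,\ldots,X_n$ denote the values in a generic round. For a policy $\pi$
with stopping box $S$, write $V(\pi)=\E X_S$ for its reward and
$q_i^\pi=\Pp(S\ge i)$ for its probability of reaching box $i$. With
$x^+=\max\{x,0\}$, define
\begin{equation}
\label{eq:bellman}
  v_{n+1}=0,\qquad v_i=v_{i+1}+\E(X_i-v_{i+1})^+ .
\end{equation}
By backward induction, $v_j\in[0,1]$ is the largest expected reward of a rule
that starts at box $j$. Set $\Delta(\pi)=v_1-V(\pi)$. If $\pi_t$ is the policy
played in round $t$, the expected regret is
\[
  \Reg_T=\sum_{t=1}^T\bigl(v_1-\E X_{t,S_t}\bigr)=\sum_{t=1}^T\E\,\Delta(\pi_t).
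\]
Logarithms are natural unless a base is shown.

\begin{theorem}[Main guarantee]
\label{thm:main}
For all $n,T\ge1$ and all $D_1,\ldots,D_n$, Algorithm~\ref{alg:main} uses
$O(nT)$ arithmetic operations per round and satisfies
\[
  \Reg_T\le(10+8\log_2T)\Bigl\lceil\sqrt{T\log(n+1)}\,\Bigr\rceil
  =O\bigl(\sqrt T\,[1+\log(nT)]^{3/2}\bigr).
\]
\end{theorem}

This gives the guarantee of \citet[Theorem~3.1]{wang2026} with the same
feedback, benchmark and class of distributions. The algorithm that attains it
is different, and that change is the source of the simplification.

\section{The Algorithm}
\label{sec:algorithm}

Set
\[
  \theta=\Bigl\lceil\sqrt{T\log(n+1)}\,\Bigr\rceil,\qquad
  L=\lfloor\log_2T\rfloor,\qquad
  \cG=\{2\theta,4\theta,\ldots,2^L\theta\}.
\]
A round costs at most one, so the regret bound is trivial if $T\le2\theta$. We
assume $T>2\theta$ from now on.

A \emph{profile} is a nonincreasing vector $\mm=(m_1,\ldots,m_n)\in\cG^n$. It
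says how many samples to use from each box. Let $Y_{i,s}$ be the $s$th value
observed in box $i$. Given a profile, put $\lambda_i=\theta/m_i\in(0,1/2]$ and
define $u=u(\mm)$ by the following inflated, empirical version
of~\eqref{eq:bellman}:
\begin{equation}
\label{eq:recursion}
  u_{n+1}=0,\qquad
  u_i=u_{i+1}+\frac{1+\lambda_i}{m_i}\sum_{s=1}^{m_i}(Y_{i,s}-u_{i+1})^+ .
\end{equation}
The threshold policy $\pi^u$ accepts the first box $i$ with $X_i\ge u_{i+1}$.
There is such a box because $u_{n+1}=0$.

\begin{algorithm}[ht]
\caption{Backward induction with inflated increments}
\label{alg:main}
In each of the first $\min\{2\theta,T\}$ rounds, open all $n$ boxes\;
\For{$t=2\theta+1,\ldots,T$}{
  For each $i$, let $N_{t,i}$ be the number of values observed so far in box $i$\;
  For each $i$, let $m_{t,i}$ be the largest element of $\cG$ that is at most $N_{t,i}$\;
  Compute $u=u(m_{t,1},\ldots,m_{t,n})$ by \eqref{eq:recursion} and play $\pi_t=\pi^u$\;
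}
\end{algorithm}

Because the learner observes prefixes,
$2^{L+1}\theta>T>N_{t,1}\ge\cdots\ge N_{t,n}\ge2\theta$ for $t>2\theta$. Hence
$\mm_t=(m_{t,1},\ldots,m_{t,n})$ is a profile, and
\begin{equation}
\label{eq:rounding}
  m_{t,i}\le N_{t,i}<2m_{t,i}.
\end{equation}
Evaluating \eqref{eq:recursion} takes $O(nT)$ operations. The regret bound
follows by summing the next estimate, which we prove in
Section~\ref{sec:final}.

\begin{proposition}[One-round bound]
\label{prop:round}
For every round $t>2\theta$,
\[
  \E\,\Delta(\pi_t)\le\frac{4(L+2)\log(n+1)}{\theta}
  +4\theta\sum_{i=1}^n(v_i-v_{i+1})\,
   \E\Bigl[\frac{\ind\{S_t\ge i\}}{m_{t,i}}\Bigr].
\]
\end{proposition}

\section{Two Deterministic Lemmas}
\label{sec:deterministic}

Fix a profile $\mm$, with $\lambda_i=\theta/m_i$, and any vector
$u\in\mathbb R^{n+1}$ with $u_{n+1}=0$. All expectations in this section are
over one generic round. Let
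\begin{equation}
\label{eq:surplus}
  g_i=\int(x-u_{i+1})^+\,dD_i(x)
\end{equation}
be the true expected surplus of box $i$ over its threshold. Exact backward
induction would give $u_i-u_{i+1}=g_i$. We ask for this only approximately,
and only for sums over intervals.

\begin{definition}[Accuracy]
For $\beta\ge0$, the vector $u$ is \emph{$\beta$-accurate for $\mm$} if
\begin{equation}
\label{eq:accurate}
  \sum_{i=j}^k g_i-\beta\;\le\;u_j-u_{k+1}\;\le\;
  \sum_{i=j}^k(1+4\lambda_i)g_i+\beta
  \qquad\text{for all }1\le j\le k\le n.
\end{equation}
\end{definition}

Consider a rule that starts at box $j$ and stops at box $S$. On every outcome,
$X_S\le u_{S+1}+\sum_{i=j}^S(X_i-u_{i+1})^+$. Since the event $\{S\ge i\}$ is
independent of $X_i$, taking expectations gives
\begin{equation}
\label{eq:split}
  \E X_S\le\E\Bigl[u_{S+1}+\sum_{i=j}^S g_i\Bigr].
\end{equation}
For $j=1$ and the rule $\pi^u$, equality holds, because $X_S\ge u_{S+1}$ and
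all earlier surpluses are zero. The two lemmas combine \eqref{eq:split} with
the two sides of~\eqref{eq:accurate}.

\begin{lemma}[Accuracy implies approximate optimism]
\label{lem:optimism}
If $u$ is $\beta$-accurate for $\mm$, then $v_j\le u_j+\beta$ for every
$j\in[n+1]$.
\end{lemma}

\begin{proof}
The case $j=n+1$ is clear. For $j\le n$, apply \eqref{eq:split} to the optimal
rule starting at box $j$. The left side is $v_j$. By the first inequality of
\eqref{eq:accurate} with $k=S$, the quantity in brackets is always at most
$u_j+\beta$.
\end{proof}

\begin{lemma}[Charging the bonuses to the true increments]
\label{lem:gap}
If $u$ is $\beta$-accurate for $\mm$, then
\[
  \Delta(\pi^u)\le4\beta+4\sum_{i=1}^n q_i^{\pi^u}\lambda_i\,(v_i-v_{i+1}).
\]
\end{lemma}

\begin{proof}
Let $S$ be the stopping box of $\pi^u$ and write $q_i=\Pp(S\ge i)$. The
equality case of \eqref{eq:split} and the second inequality of
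\eqref{eq:accurate}, with $j=1$ and $k=S$, give
\[
  V(\pi^u)=\E\Bigl[u_{S+1}+\sum_{i=1}^Sg_i\Bigr]
  \ge u_1-\beta-4\sum_{i=1}^nq_i\lambda_ig_i .
\]
Since $v_1\le u_1+\beta$ by Lemma~\ref{lem:optimism}, it follows that
\begin{equation}
\label{eq:gap}
  \Delta(\pi^u)\le2\beta+4\sum_{i=1}^nq_i\lambda_ig_i .
\end{equation}
Lemma~\ref{lem:optimism} also gives $v_{i+1}\le u_{i+1}+\beta$, so
$(x-u_{i+1})^+\le(x-v_{i+1})^++\beta\,\ind\{x\ge u_{i+1}\}$ for every $x$.
Integrate against $D_i$ and multiply by $q_i$. By \eqref{eq:bellman} and the
identity $q_i\,\Pp(X_i\ge u_{i+1})=\Pp(S=i)$, we get
\[
  q_ig_i\le q_i(v_i-v_{i+1})+\beta\,\Pp(S=i).
\]
Substitute this into \eqref{eq:gap}. Since $\lambda_i\le1/2$ and
$\sum_i\Pp(S=i)=1$, the terms $\beta\,\Pp(S=i)$ contribute at most $2\beta$ in
total.
\end{proof}

\section{Concentration Bound}
\label{sec:concentration}

The algorithm's profile depends on its samples, so we prove accuracy for all
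profiles at once.

\subsection{Notation}

Draw in advance, independently for each box $i$, an infinite array
$Y_{i,1},Y_{i,2},\ldots$ of independent samples from $D_i$, and reveal
$Y_{i,s}$ when box $i$ is opened for the $s$th time. The learner decides to
open a box before seeing its value, so its observations have the same law as
in Section~\ref{sec:model}. This is the usual stack-of-rewards model
\citep[Section~4.6]{lattimore2020}.

Now $u(\mm)$ is defined for every profile, whether or not the algorithm uses
it. Let the random variable $\beta$ be the least nonnegative number such that
$u(\mm)$ is $\beta$-accurate for $\mm$, simultaneously for all profiles $\mm$.

\subsection{Main concentration lemma}

\begin{lemma}[Accuracy for all profiles]
\label{lem:concentration}
$\E\beta\le(L+2)\log(n+1)/\theta$.
\end{lemma}

\begin{proof}
Fix a profile $\mm$, let $u=u(\mm)$, and define $g_i$ by~\eqref{eq:surplus}.
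Put
\[
  \xi_i^-=g_i-(u_i-u_{i+1}),\qquad
  \xi_i^+=(u_i-u_{i+1})-(1+4\lambda_i)g_i .
\]
Condition~\eqref{eq:accurate} says exactly that
$\sum_{i=j}^k\xi_i^\pm\le\beta$ for both signs and all $j\le k$.

Let $\E_i$ denote expectation over the array of box $i$, with the other arrays
held fixed. Both $u_{i+1}\ge0$ and $g_i$ depend only on the arrays of boxes
$i+1,\ldots,n$. Under $\E_i$, the variables $Z_s=(Y_{i,s}-u_{i+1})^+$ are
therefore independent, lie in $[0,1]$, and have mean $g_i$. By convexity,
\[
  \E_i e^{xZ_s}\le1+(e^x-1)g_i\le\exp\{(e^x-1)g_i\}
  \qquad\text{for all }x\in\mathbb R.
\]
Let $y=\lambda_i+\lambda_i^2$, so that
$\theta(u_i-u_{i+1})=y\sum_{s=1}^{m_i}Z_s$ by~\eqref{eq:recursion}. Since
$\lambda_i\le1/2$,
\[
  e^{-y}-1\le-\lambda_i,\qquad e^y-1\le y+y^2\le\lambda_i(1+4\lambda_i).
\]
The first bound is the inequality $\log(1-\lambda)\ge-\lambda-\lambda^2$ on
$[0,1/2]$, and the second uses $y\le\frac32\lambda_i<1$. Multiplying over the
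$m_i$ samples and using $m_i\lambda_i=\theta$, we obtain
\[
  \E_i e^{-\theta(u_i-u_{i+1})}\le e^{-\theta g_i},\qquad
  \E_i e^{\theta(u_i-u_{i+1})}\le e^{\theta(1+4\lambda_i)g_i}.
\]
That is, $\E_i\exp(\theta\xi_i^\pm)\le1$. Each $\xi_i^\pm$ depends only on the
arrays of boxes $i,\ldots,n$. Applying $\E_j$ first, then $\E_{j+1}$, and so
on up to $\E_k$, therefore gives
\[
  \E\exp\Bigl(\theta\sum_{i=j}^k\xi_i^\pm\Bigr)\le1
  \qquad\text{for both signs and all }j\le k.
\]

A profile is nonincreasing, so it is determined by how often each of the $L$
elements of $\cG$ occurs in it. Hence there are at most $(n+1)^L$ profiles.
For each there are $n(n+1)$ choices of a sign and an interval, and $\beta$ is
the maximum of zero and all the resulting sums. By Jensen's inequality,
\[
  e^{\theta\,\E\beta}\le\E e^{\theta\beta}\le1+n(n+1)^{L+1}\le(n+1)^{L+2}.
  \qedhere
\]
\end{proof}

\section{One-Round Bound and Final Regret}
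\label{sec:final}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
On every outcome, $u(\mm_t)$ is $\beta$-accurate for $\mm_t$, so
Lemma~\ref{lem:gap} gives
\[
  \Delta(\pi_t)\le4\beta
  +4\theta\sum_{i=1}^n(v_i-v_{i+1})\frac{q_i^{\pi_t}}{m_{t,i}} .
\]
The observations before round $t$ determine $m_{t,i}$ and $\pi_t$, and given
these observations the event $\{S_t\ge i\}$ has probability $q_i^{\pi_t}$.
Thus $\E[q_i^{\pi_t}/m_{t,i}]=\E[\ind\{S_t\ge i\}/m_{t,i}]$. Take expectations
in the display and apply Lemma~\ref{lem:concentration}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a box $i$ and a value $m\in\cG$. Every round with $S_t\ge i$ increases the
count of box $i$ by one. By~\eqref{eq:rounding}, at most $m$ such rounds have
$m_{t,i}=m$. Summing over the $L$ values of $m$ gives
\[
  \sum_{t=2\theta+1}^T\frac{\ind\{S_t\ge i\}}{m_{t,i}}\le L .
\]
The first $2\theta$ rounds cost at most $2\theta$. Adding
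Proposition~\ref{prop:round} over the remaining rounds yields
\[
  \Reg_T\le2\theta+\frac{4(L+2)\,T\log(n+1)}{\theta}
  +4\theta L\sum_{i=1}^n(v_i-v_{i+1})
  \le(10+8L)\,\theta,
\]
because $T\log(n+1)\le\theta^2$ and $\sum_i(v_i-v_{i+1})=v_1\le1$.
\end{proof}

\section{Conclusion and Future Direction}

Optimistic backward induction achieves $\widetilde O(\sqrt T)$ regret under
prefix feedback once the bonus of each box is proportional to its estimated
increment. This gives a short proof of Wang's guarantee, with explicit
constants and a smaller logarithmic factor. The number of boxes enters the
regret analysis at a single point, the count of profiles and intervals in
Lemma~\ref{lem:concentration}. It would be interesting to know whether a
maximal inequality can replace that count, and whether a variant of the
recursion~\eqref{eq:recursion} attains regret $O(\sqrt T)$.

\end{document}
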